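\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}

\def \onev {\bm{1}}
\def \xv {\bm{x}}
\def \zv {\bm{z}}
\def \alphav {\bm{\alpha}}
\def \betav {\bm{\beta}}
\def \gammav {\bm{\gamma}}
\def \deltav {\bm{\delta}}
\def \zetav {\bm{\zeta}}
\def \Qv {\mathbf{Q}}
\def \Iv {\mathbf{I}}
\def \Rbb {\mathbb{R}}
\def \dt {\widetilde{d}}
\def \Gt {\widetilde{G}}
\def \Qvt {\widetilde{\Qv}}
\def \alphavt {\widetilde{\alphav}}

\title{A Short Convergence Proof for\\ Scalable Optimal Margin Distribution Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\textit{Scalable Optimal margin Distribution Machine}~(SODM) trains a kernel classifier by solving local dual problems and concatenating their solutions. Its main guarantee, due to Wang et al., bounds the error of the concatenation in objective value and in distance. The published argument derives the second bound from the first and drops a factor of two on the way. This paper obtains both bounds at once, with the stated constants, from one chain of inequalities. The only tool is a property of a parabola on an interval. We also reduce the companion theorem on stratified partitions to a check of signs. An explicit example shows that neither the constant in the distance bound nor its range of validity can be improved.
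\end{abstract}

\section{Introduction}

The \textit{Optimal margin Distribution Machine}~(ODM) of \citet{Zhang2019} fits a classifier by controlling the mean and the variance of the margins. Its dual is a quadratic program with a dense kernel matrix, which is expensive on large data sets. \citet{Wang2023} therefore introduce \textit{scalable ODM}~(SODM), which solves the dual on each partition of the data and uses the results to initialize larger problems. Their main theorem compares the concatenated local solutions with the global solution. A second theorem compares the optimal value on one partition with the global optimal value.

Three lines of earlier work bear on the proofs. The first is the analysis of divide-and-conquer solvers. For the support vector machine, \citet[Theorem~1]{Hsieh2014} subtract a block diagonal objective from the full one, estimate the difference entry by entry, and then convert the objective gap into a distance. \citet{Wang2023} follow this plan, and theirs is the only earlier proof for SODM that we know. The second is perturbation analysis, where quadratic growth at a minimizer is a standard way to control its displacement~\citep{Bonnans2000}. The third is the stability of regularized learning. \citet{Bousquet2002} compare two minimizers by moving each toward the other and adding the resulting inequalities, and \citet[Appendix~D]{Govender2026} likewise use both optimality conditions for ridge-stabilized duals with a perturbed kernel.

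The plan of the first line does not give the constant stated for SODM. The appendix of \citet{Wang2023} shows that the objective gap is at least $\frac12 Mc\upsilon$ times the squared distance, in the notation below, and the next step omits the $\frac12$. That argument thus yields twice the stated distance bound. We keep the entrywise estimate of \citet{Hsieh2014} and borrow the two-ended comparison of \citet{Bousquet2002}. What we add is one term that compensates for the unequal regularization of the two problems, after which a single quantity controls both errors. The gains are threefold:

\begin{enumerate}
    \item The main theorem follows, with its stated constants, from one chain of inequalities. The primal problem, the KKT system and the block Hessian of the original proof are not needed.
    \item The partition theorem follows in a few lines, in a stronger form, without replicated data sets, strong duality or angle estimates.
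    \item The distance bound is shown to be asymptotically tight, and the assumption $\upsilon \le 1$, which the original proof uses but its statement omits, is shown to be necessary.
\end{enumerate}

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:proof} contains both proofs in full. Section~\ref{sec:example} works out the example, and Section~\ref{sec:end} closes with an open direction.

\section{Preliminaries} \label{sec:pre}

We follow the notation of \citet{Wang2023}. Bold letters stand for vectors and matrices, $[\Qv]_{ij}$ is an entry of $\Qv$, and $[M] = \{1, \ldots, M\}$. We write $\onev$ for an all-one vector and $\|\cdot\|$ for the Euclidean norm. The data are $\{(\xv_i, y_i)\}_{i \in [M]}$ with $y_i \in \{1,-1\}$, and $\kappa$ is a positive definite kernel with feature map $\phi$. Hence the matrix with entries $[\Qv]_{ij} = y_i y_j \kappa(\xv_i, \xv_j)$ is positive semidefinite.

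\subsection{Optimal Margin Distribution Machine}

ODM has hyperparameters $\lambda > 0$, $0 \le \theta < 1$ and $0 < \upsilon \le 1$, and we set $c = (1-\theta)^2 / (\lambda \upsilon)$. These are the ranges used in the proofs of \citet{Wang2023}. For a pair $\alphav = [\zetav; \betav]$ of vectors of equal length, put
\begin{align*}
    \gammav = \zetav - \betav, \qquad
    R(\alphav) = \upsilon \|\zetav\|^2 + \|\betav\|^2, \qquad
    \ell(\alphav) = (\theta - 1) \onev^\top \zetav + (\theta + 1) \onev^\top \betav.
\end{align*}
Stars, tildes and subscripts on $\alphav$ carry over to $\zetav$, $\betav$ and $\gammav$. The dual ODM is
\begin{align} \label{eq:odm}
    \min_{\alphav \in \Rbb_+^{2M}} ~ d(\alphav) = \frac12 \gammav^\top \Qv \gammav + \frac{Mc}{2} R(\alphav) + \ell(\alphav).
\end{align}
Its quadratic part is positive definite, so it has a unique solution $\alphav^\star$.

\section{Proposed Proof} \label{sec:proof}

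Split the data into $K$ partitions of size $m = M/K$, and let $P(i)$ be the partition containing instance $i$. With $\Qv^{(k)}$ the principal submatrix of $\Qv$ on partition $k$, the $k$-th local problem is
\begin{align} \label{eq:local}
    \min_{\alphav \in \Rbb_+^{2m}} ~ d_k(\alphav) = \frac12 \gammav^\top \Qv^{(k)} \gammav + \frac{mc}{2} R(\alphav) + \ell(\alphav).
\end{align}
Denote its solution by $\alphav_k$. SODM computes these solutions, merges partitions, and repeats with a larger $m$.

\subsection{Convergence}

Order the instances by partition. Summing Eqn.~\eqref{eq:local} over $k$ shows that the local solutions together form the solution $\alphavt^\star$ of
\begin{align} \label{eq:sodm}
    \min_{\alphav \in \Rbb_+^{2M}} ~ \dt(\alphav) = \frac12 \gammav^\top \Qvt \gammav + \frac{mc}{2} R(\alphav) + \ell(\alphav),
\end{align}
where $\Qvt = \mathrm{diag}(\Qv^{(1)}, \ldots, \Qv^{(K)})$ is again positive semidefinite. The main theorem reads as follows.

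\begin{theorem}[{\citealp[Theorem~1]{Wang2023}}] \label{thm:main}
    Let $U = \max(\|\alphav^\star\|_\infty, \|\alphavt^\star\|_\infty)$ and $Q = \sum_{i,j: P(i) \ne P(j)} |[\Qv]_{ij}|$. Then
    \begin{align}
        \label{eq:gap}
        0 \le d(\alphavt^\star) - d(\alphav^\star) & \le U^2 (Q + M(M-m)c), \\
        \label{eq:dist}
        \|\alphavt^\star - \alphav^\star\|^2 & \le \frac{U^2}{Mc\upsilon} (Q + M(M-m)c).
    \end{align}
\end{theorem}

\begin{proof}
    Put $\deltav = \alphavt^\star - \alphav^\star$, $G = d(\alphavt^\star) - d(\alphav^\star)$ and $\Gt = \dt(\alphav^\star) - \dt(\alphavt^\star)$. Since $\Qv$ is positive semidefinite, the parabola $d(\alphav^\star + t\deltav) - d(\alphav^\star) = at^2 + bt$ has $a \ge \frac{Mc}{2} R(\deltav)$. It is nonnegative on $[0,1]$, so $b \ge 0$, and $t = 1$ gives $G \ge \frac{Mc}{2} R(\deltav) \ge 0$. The same argument for $\dt$, starting from $\alphavt^\star$, gives $\Gt \ge \frac{mc}{2} R(\deltav)$. Therefore
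    \begin{align}
        \max \{ G, \, Mc R(\deltav) \}
        & \le G + \Gt + \frac{(M-m)c}{2} R(\deltav) \nonumber \\
        & = \frac12 \sum_{P(i) \ne P(j)} [\Qv]_{ij} \big( \widetilde{\gamma}^\star_i \widetilde{\gamma}^\star_j - \gamma^\star_i \gamma^\star_j \big) + \frac{(M-m)c}{2} \big( R(\alphavt^\star) - R(\alphav^\star) + R(\deltav) \big) \nonumber \\
        \label{eq:chain}
        & \le U^2 Q + (M-m) c \, R(\alphavt^\star).
    \end{align}
    The equality is read off from Eqn.~\eqref{eq:odm} and \eqref{eq:sodm}. The last step holds because both solutions have entries in $[0,U]$, whence $|\gamma^\star_i|, |\widetilde{\gamma}^\star_i| \le U$ and $R(\deltav) \le R(\alphavt^\star) + R(\alphav^\star)$.

    For each $i$, at most one of $\widetilde{\zeta}^\star_i$ and $\widetilde{\beta}^\star_i$ is positive. Otherwise, lowering both by a small $s > 0$ would keep their difference, decrease $R$ and change $\ell$ by $-2\theta s \le 0$, against optimality. Hence $R(\alphavt^\star) \le M U^2$. Since also $R(\deltav) \ge \upsilon \|\deltav\|^2$, Eqn.~\eqref{eq:chain} gives both claims.
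\end{proof}

The term added in the first line of Eqn.~\eqref{eq:chain} has a simple meaning. The regularizer has weight $Mc$ in $d$ but only $mc$ in $\dt$. Adding the proximal term $\frac{(M-m)c}{2} R(\alphav - \alphavt^\star)$ to $\dt$, a standard device~\citep{Rockafellar1976}, equalizes the weights without moving the minimizer. Each end of the segment then contributes $\frac{Mc}{2} R(\deltav)$. The original argument uses only $\Gt \ge 0$, so it collects one of these two halves.

\subsection{Partition Strategy}

To form the partitions, \citet{Wang2023} group the instances into strata by their nearest landmark in feature space, and spread each stratum evenly over the $K$ partitions. Let $\tau$ be the smallest angle between feature vectors from different strata, and let $C$ count the ordered pairs $(i,j) \in [M]^2$ whose instances lie in different strata. Their Theorem~2 is Eqn.~\eqref{eq:strata} below, which we deduce from a smaller bound.

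\begin{theorem} \label{thm:partition}
    For any kernel, any division into partitions of size $m$, and any $k \in [K]$,
    \begin{align} \label{eq:value}
        | d_k(\alphav_k) - d(\alphav^\star) | \le (1-\theta) U M.
    \end{align}
    In particular, for the stratified partitions and a shift-invariant kernel with $\|\phi(\xv)\| = r$ for all $\xv$,
    \begin{align} \label{eq:strata}
        d_k(\alphav_k) - d(\alphav^\star) \le U^2 M^2 c + 2UM + \frac{U^2}{2} \big( M^2 r^2 + r^2 (2C - M^2) \cos \tau \big).
    \end{align}
\end{theorem}

\begin{proof}
    Both $d$ and $d_k$ vanish at the origin, and on the feasible set their only term that can be negative is $(\theta - 1) \onev^\top \zetav$. The entries of $\alphav^\star$ and $\alphav_k$ are at most $U$, so both optimal values lie in $[-(1-\theta)UM, \, 0]$. This proves Eqn.~\eqref{eq:value}. Since $0 \le C \le M^2$, we have $|(2C - M^2) \cos \tau| \le M^2$, so the right-hand side of Eqn.~\eqref{eq:strata} is at least $2UM$.
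\end{proof}

Every partition thus obeys a better bound than Eqn.~\eqref{eq:strata}, whatever the value of $\tau$. Stratification may well help in practice, but Eqn.~\eqref{eq:strata} alone does not establish this.

\section{Example} \label{sec:example}

This section tests Theorem~\ref{thm:main} on a family that can be solved by hand. The proofs above do not depend on it.

\subsection{Setup}

Take $M \ge 2$ orthonormal instances with arbitrary labels, the linear kernel, $m = 1$, $\lambda = 1$ and $\theta = 0$. Here we allow any $\upsilon > 0$. Then $\Qv = \Qvt = \Iv$, $Q = 0$ and $c = 1/\upsilon$. Each objective is a sum of $M$ copies of the convex function
\begin{align*}
    \frac12 (\zeta - \beta)^2 + \frac{n}{2} \Big( \zeta^2 + \frac{\beta^2}{\upsilon} \Big) - \zeta + \beta,
\end{align*}
with $n = M$ for $d$ and $n = 1$ for $\dt$. At the point $(\frac{1}{n+1}, 0)$ its gradient is $(0, \frac{n}{n+1})$, so this point is its minimizer on $\Rbb_+^2$.

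\subsection{Results}

We obtain $U = 1/2$ and
\begin{align*}
    \|\alphavt^\star - \alphav^\star\|^2 = \frac{M (M-1)^2}{4 (M+1)^2}, \qquad
    \frac{U^2}{Mc\upsilon} (Q + M(M-m)c) = \frac{M-1}{4\upsilon}.
\end{align*}
The ratio of the two sides of Eqn.~\eqref{eq:dist} is therefore $\upsilon M(M-1)/(M+1)^2$, which tends to $\upsilon$ as $M$ grows. The case $\upsilon = 1$ shows that the bound cannot be multiplied by any absolute constant below one. For every $\upsilon > 1$ the bound fails once $M$ is large, so the assumption $\upsilon \le 1$ cannot be relaxed.

Eqn.~\eqref{eq:chain} itself does not use this assumption. For $\upsilon > 1$ we have $R(\alphavt^\star) \le \upsilon M U^2$ and $R(\deltav) \ge \|\deltav\|^2$, so on any data set the same chain gives the substitute
\begin{align*}
    \max \big\{ d(\alphavt^\star) - d(\alphav^\star), \; Mc \|\alphavt^\star - \alphav^\star\|^2 \big\} \le U^2 (Q + \upsilon M(M-m)c).
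\end{align*}

\section{Conclusion} \label{sec:end}

Both error bounds for SODM follow, with their stated constants, from one comparison of the two objectives on the segment joining their minimizers. The partition theorem follows from the signs of the terms in the dual objective. Neither proof uses how the partitions are chosen. A natural next step is a guarantee that separates stratified partitions from arbitrary ones.

\end{document}
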